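# Reinforcement Learning in Deterministic Rich-Observation MDPs without Seeing Most Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rich-observation Markov decision process (ROMDP), each of $Y$ observations is emitted by exactly one of $X$ hidden states. Existing guarantees pay at least linearly in $Y$ when this mapping is unknown and arbitrary. We ask how many observations a learner must see before it performs as well as an oracle that knows the mapping, and we answer the question for deterministic hidden dynamics. With $A$ actions and hidden diameter $D$, the minimax regret over a single trajectory of $N$ steps is
$$\widetilde\Theta\Big(\min\big\{N,\ \sqrt{XAN}+DXA+D\sqrt{XAY}\big\}\Big)$$
whenever $D$ is at least logarithmic in $Y$. The upper bound holds for every $D$ and all emission probabilities, and it needs no resets. The algorithm is efficient and never learns the mapping. It folds its own trajectory whenever an observation repeats, and it recovers the hidden dynamics exactly after reading $\widetilde O(XA+\sqrt{XAY})$ observations.

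## 1. Introduction

A reinforcement learning (RL) agent learns about its environment while collecting reward. Its regret, the reward lost relative to an optimal policy, typically grows with the number of states. In many problems, however, a large set of observations is generated by a few hidden states. A robot may move reliably among a few rooms while its camera almost never returns the same image twice.

Azizzadenesheli, Lazaric and Anandkumar (2016) model this situation as a ROMDP. Their algorithm clusters the observations and matches the regret bound of an oracle once the clustering is complete. Their analysis needs ergodicity. In an appendix they conjecture that deterministic hidden dynamics can also be handled, at the price of an initial exploration phase, and they leave open how to shorten that phase.

Clustering requires seeing the observations, so any such phase lasts $\Omega(Y)$ steps. This suggests a more basic question: *must the learner see most of the observations at all?*

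**Contributions.** For deterministic hidden dynamics the answer is no, and we determine the price of the unknown mapping up to logarithmic factors.

We introduce FOLD, which identifies the hidden dynamics from one trajectory of $\widetilde O(DXA+D\sqrt{XAY})$ steps. It treats every situation as new until a repeated observation proves otherwise. Determinism then implies that the futures of the two situations also coincide, so one repeat can remove a long chain of duplicates. This effect pays for the time the learner spends lost.

Following FOLD with an optimistic algorithm gives the regret stated in the abstract. We prove a lower bound that matches it in all five parameters, even for learners that can reset. This establishes the regret bound conjectured by Azizzadenesheli et al., with an exploration cost that is optimal up to logarithms.

**Related work.** ROMDPs are now usually called Block MDPs. For finitely many observations and transition probabilities of comparable size, Jedra et al. (2023) show that accurate clustering needs $\omega(Y)$ samples. In that setting van Vuren et al. (2025) obtain regret $\widetilde O(\sqrt N+Y)$, suppressing other parameters, and prove it optimal. When hidden states are drawn independently, the minimax regret is $\widetilde\Theta(\sqrt{X(Y+A)N})$ for $X\le\min\{Y,A\}$ (Lee et al., 2023; Lu and Zhang, 2026). None of these bounds is informative before time $Y$.

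Deterministic or nearly deterministic hidden dynamics are studied with resets by Krishnamurthy et al. (2016), Dann et al. (2018), Du et al. (2019) and Efroni et al. (2022). The closest work is Levine et al. (2025), who use a single trajectory and collect samples by repeating action sequences until they cycle. They also allow temporally correlated noise and return a decoder, which we do not. These guarantees grow at least linearly with the log-cardinality of a function class, which is $\Omega(Y)$ for arbitrary mappings. For observed states, Ortner (2010) gives the optimistic algorithm that we use after exploration.

Exploration without resets is also classical in automata learning (Rivest and Schapire, 1993; Bender et al., 2002). Our folding operation is the coincidence procedure of Todd and Coxeter (1936), and moving to the nearest insufficiently known state is the principle of R-max (Brafman and Tennenholtz, 2002).

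The use of collisions comes from distribution testing (Goldreich and Ron, 2000), so a dependence on $\sqrt Y$ is natural. With resets, a separate collision test for each transition would take $\widetilde O(DXA\sqrt Y)$ steps. We remove the resets, save a factor $\sqrt{XA}$ in the term involving $Y$, and show that nothing more can be saved beyond logarithms.

## 2. Deterministic Rich Observation MDPs

At time $t$ the environment is in a hidden state $x_t$. The learner sees $y_t\sim q_{x_t}$, chooses $a_t\in[A]$, and receives a reward $r_t\in[0,1]$. The law of the reward depends only on $(x_t,a_t)$ and has mean $R(x_t,a_t)$. Observations and rewards are drawn afresh at each step.

The distributions $q_x$ have disjoint supports, of sizes $Y_x$, and are otherwise arbitrary. There are no resets.

**Assumption 1.** The hidden state evolves as $x_{t+1}=f(x_t,a_t)$, and every hidden state can be reached from every other in at most $D$ steps.

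The optimal average reward $\rho^*$ is the largest mean reward of a simple cycle of $f$. The regret is
$$\mathrm{Reg}_N=N\rho^*-\sum_{t=1}^N r_t .$$

Let $\mathcal M(X,A,Y,D)$ be the class of such models with at most $X$ hidden states and at most $Y$ observations. We take $A\ge2$ and $1\le D\le X\le Y$. The learner knows $X$, $A$ and $Y$. It does not know $D$, $f$, $R$ or $q$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3. Learning the Hidden Dynamics

Fix $\delta\in(0,1/2)$ and sufficiently large absolute constants $C_0$ and $b_0$. Set
$$\iota=\lceil C_0\log(AY/\delta)\rceil,$$
and let $b$ be the least power of two with $b\ge b_0+\iota\sqrt{Y/(XA)}$.

**The folded trajectory.** The learner keeps a directed graph with at most one outgoing edge per node and action. Every past step belongs to a node, and one node is current. To *fold* two nodes, identify them. Then, as long as some node has two outgoing edges with the same action, identify these edges and their heads.

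Each node carries a list of observations. A *repeat* is an entry equal to an earlier entry of the same list. A list is *complete* if it has more than $Ab$ entries and at least $\iota$ repeats. A node is *finished* if its list is complete.

When nodes are identified, only one list survives: a complete one if there is any, and otherwise a longest one. A separate dictionary records the node of every observation read so far.

> **Algorithm 1 (FOLD).** Start at a single node with an empty list. At each step:
>
> 1. If the current node is unfinished, append $y_t$ to its list. If the dictionary assigns $y_t$ to another node, fold the two nodes. Otherwise assign $y_t$ to the current node.
> 2. If the current node is still unfinished, let $i$ be the length of its list. Play action $\lceil i/b\rceil$ if $i\le Ab$, and action $1$ otherwise.
> 3. If it is finished, play the first action of a shortest path to an unfinished node. If none is reachable, stop and return the reachable graph and the current node.
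> 4. Follow the edge of the action played. If the edge does not exist, first create it, with a new head whose list is empty.

All operations take polynomial time. Two properties hold on every run.

**(P1)** All steps in a node have the same hidden state, and every edge agrees with $f$. This follows by induction, because supports are disjoint and $f$ is deterministic.

**(P2)** For $i\le Ab$, the step that supplied entry $i$ of a surviving list played action $\lceil i/b\rceil$. In particular, a finished node has all $A$ outgoing edges.

The *arrival node* of a step is the current node before the observation is read. A step is *open* if its arrival node is unfinished. Only open steps read observations or change the graph.

The lemmas below concern the run truncated after $n_0=\lfloor e^{\iota/16}\rfloor$ open steps. We will see that, with high probability, this limit is not reached.

**Finished nodes.** Requiring $\iota$ repeats adapts the length of a list to the unknown distribution $q_x$.

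**Lemma 1.** *With probability at least $1-\delta/2$, the following hold for every hidden state $x$.*

1. *Every list of $x$ with at least $Ab+1+20\iota\sqrt{Y_x}$ entries is complete.*
2. *Any two complete lists of $x$ share an observation.*

**Lemma 2.** *On the event of Lemma 1, every open step is followed within $D+2$ steps by another open step or by termination. At termination, the returned graph is isomorphic to the graph of $f$.*

**Counting open steps.** A *marking* is a rule that selects some open steps, deciding before the observation is read. A marked step is a *hit* if its observation equals that of an earlier marked step lying outside its arrival node. Every hit causes a fold.

A *chain* is a set of steps in which each belongs to the arrival node of every later one. The next lemma says that many marked steps force either a long chain or many hits.

**Lemma 3.** *Fix a marking, and let $L$ and $H$ be the numbers of marked steps and hits. Let $v_x$ be the largest size of a chain of marked steps at hidden state $x$. With probability at least $1-3Xe^{-\iota}$,*
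$$L\le \iota\sum_x(v_x+1)+C(H+\iota)+C\sqrt{Y(H+\iota)}.$$

It remains to bound the hits. Those between frequently visited nodes are few, because such nodes are few. Rarely visited nodes can be numerous, but they always play action $1$ and so lie on common paths. A hit far from the end of such a path folds many nodes at once, while few steps occur near the ends. Balancing these two cases gives our main estimate.

**Lemma 4.** *With probability at least $1-\delta$, the event of Lemma 1 holds and the number of open steps is at most $C\iota^2(XA+\sqrt{XAY})$.*

For large $C_0$ this bound is smaller than $n_0$, so the truncation has no effect. Lemmas 2 and 4 therefore give the following.

**Theorem 5.** *For every model in $\mathcal M(X,A,Y,D)$, with probability at least $1-\delta$, FOLD stops within*
$$CD\big(XA+\sqrt{XAY}\big)\log^2(AY/\delta)$$
*steps. It returns $f$ and the current hidden state, up to a relabeling of the hidden states.*

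## 4. RL in Deterministic ROMDPs

After FOLD stops, the learner can track the hidden state from its actions alone. It ignores all further observations and follows optimistic cycles, as in Ortner (2010).

> **Algorithm 2.** Run FOLD and set $\Lambda=\log(4XAN/\delta)$. For each edge $e$, let $m(e)$ and $\hat r(e)$ be the number and the mean of its rewards collected during laps, both initially zero. Write $m^+(e)=\max\{1,m(e)\}$. In each epoch:
>
> 1. Choose a simple cycle maximizing the mean of $\hat r(e)+\sqrt{\Lambda/m^+(e)}$.
> 2. Walk to it by a shortest path.
> 3. Make $\min_e m^+(e)$ laps, where the minimum is over the cycle at the start of the epoch.

**Theorem 6.** *For every model in $\mathcal M(X,A,Y,D)$, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_N\le C\sqrt{XAN\Lambda}+CDXA\log(2N)+CD\big(XA+\sqrt{XAY}\big)\log^2(AY/\delta).$$

**Remark.** The first two terms are the bound for an oracle that sees the hidden state. The third does not grow with $N$. It involves neither the smallest emission probability nor the diameter of the observation MDP, both of which enter the bounds of Azizzadenesheli et al. (2016). The uniform exploration suggested with their conjecture would not give a polynomial bound, since it needs $A^{\Omega(D)}$ steps on a combination lock.

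**Optimality.** All three scales in Theorem 6 are necessary.

**Theorem 7.** *Suppose $C\lceil\log_A Y\rceil\le D\le X\le Y$ and $Y\ge2$, for a sufficiently large absolute constant $C$. For every $N$ and every algorithm, some model in $\mathcal M(X,A,Y,D)$ has*
$$\mathbb E\,\mathrm{Reg}_N\ge c\min\big\{N,\ \sqrt{XAN}+DXA+D\sqrt{XAY}\big\}.$$
*This remains true if the learner can return to the initial state at no cost.*

Taking $\delta=1/(4N)$ in Theorem 6 gives the minimax rate.

**Corollary 8.** *Under the conditions of Theorem 7, the minimax expected regret over $\mathcal M(X,A,Y,D)$ is*
$$\min\big\{N,\ \sqrt{XAN}+DXA+D\sqrt{XAY}\big\}$$
*up to a factor $O(\log^2(AYN))$.*

## 5. Conclusion

With deterministic hidden dynamics, the unknown mapping adds $\widetilde\Theta(D\sqrt{XAY})$ to the worst-case exploration cost. When $Y$ is much larger than $XA$, an optimal learner reads only a vanishing fraction of the observations. Resets improve the minimax regret by at most logarithmic factors.

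Our lower bound does not cover diameters below the order of $\log_A Y$. Appendix G shows that any fixed amount of transition noise restores a cost linear in $Y$ over long horizons. We leave open the exact rate between the deterministic and noisy regimes.

## Appendix A. Proof of Lemma 1

The list that receives an observation is chosen before that observation is drawn. We may therefore generate the $j$-th list of each hidden state $x$ from its own i.i.d. $q_x$ sequence, independently over all pairs $(x,j)$. Only indices $j\le n_0+1$ are needed.

**Part 1.** The probability that $r$ draws are distinct is largest for the uniform distribution, so it is at most $e^{-r(r-1)/(2Y_x)}$. For $r=2\lceil\sqrt{Y_x}\rceil+1\le5\sqrt{Y_x}$, this is at most $e^{-2}$.

Consider $4\iota$ consecutive groups of $r$ draws. By Hoeffding's inequality, at least $\iota$ of them contain a repeat, except with probability $e^{-\iota}$.

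**Part 2.** Take two of the sequences for $x$, and let $\sigma$ and $\sigma'$ be the times of their $\iota$-th repeats. Let $B_i$ be the set of the first $i$ values of the first sequence, and let $K_i$ be its number of repeats by time $i$. Then
$$\exp\Big(K_i-(e-1)\sum_{j\le i}q_x(B_{j-1})\Big)$$
is a nonnegative supermartingale. It follows that $\sigma q_x(B_\sigma)\ge\iota/4$, except with probability $e^{-\iota/2}$.

Conditionally on a first sequence with this property, the first $\sigma$ draws of the second sequence avoid $B_\sigma$ with probability at most $e^{-\iota/4}$. This handles the event $\sigma\le\sigma'$, and the other order is symmetric. The two stopped sequences are therefore disjoint with probability at most $4e^{-\iota/4}$.

A complete list contains its stopped sequence. A union bound over at most $X(n_0+1)^2$ sequences and pairs proves both parts when $C_0$ is large. ∎

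## Appendix B. Proof of Lemma 2

After folding, two lists that share an observation cannot belong to different nodes. By Lemma 1, each hidden state thus has at most one finished node.

Suppose that all nodes within distance $D+1$ of the current node are finished. By (P1), (P2) and Assumption 1, those within distance $D$ represent every hidden state. Their successors are finished, so by uniqueness they lie in the same set. This set is therefore closed and isomorphic to the graph of $f$, and the algorithm stops.

Otherwise, an unfinished node lies within distance $D+1$. The graph does not change while the learner walks to it. Adding the move made at the preceding open step gives the bound $D+2$.

Finally, at termination every reachable node is finished, so the first case applies. ∎

## Appendix C. Proof of Lemma 3

**Every quarter of a sample has large mass.** The *mass* of a collection of draws from $q_x$ is the probability of the set of values it contains. Let $\theta$ be a small absolute constant. We claim that $m$ independent draws have mass at most $\theta\min\{1,m/Y_x\}$ with probability at most $2^m(3\theta)^{m/2}$.

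Call $y$ *light* if $q_x(y)<2\theta/Y_x$. Light observations have total probability at most $2\theta$. On the event in question, at most $m/2$ distinct values are not light. Hence at least $m/2$ draws are either light, or repeat an earlier value while the mass seen so far is at most $\theta$. Each draw does this with conditional probability at most $3\theta$. A union bound over the positions of these draws proves the claim.

Apply the claim to every subset of $\lceil n/4\rceil$ out of $n$ draws. For small $\theta$, the total failure probability is at most $4^n(3\theta)^{n/8}\le e^{-n}$.

The observations at marked steps of $x$ form a prefix of an i.i.d. sequence. So, except with probability $2Xe^{-\iota}$, the following holds for all $x$ and all $n\ge\iota$:
$$\text{any }\lceil n/4\rceil\text{ of the first }n\text{ marked observations of }x\text{ have mass at least }c\min\{1,n/Y_x\}. \tag{1}$$

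**Dominant steps.** Consider a marked step at $x$ preceded by $n\ge\iota$ marked steps at $x$. Call it *dominant* if its arrival node contains more than $3n/4$ of them.

If $m\le n<2m$, this node contains more than $m-n/4>m/2$ of the first $m$ marked steps. The arrival nodes of any two dominant steps in this range thus share a step, so these dominant steps form a chain. There are at most $\iota$ dyadic ranges, and hence at most $\iota v_x$ dominant steps at $x$.

**The remaining steps.** Let $u_x$ count the non-dominant marked steps at $x$ with $n\ge\iota$. By (1), each is a hit with conditional probability at least $c\min\{1,n/Y_x\}$. Their indices $n$ are distinct positive integers, so these probabilities sum to at least $ch_x$, where
$$h_x=\min\{u_x,\ u_x^2/Y_x\}.$$

Let $S_t$ be the sum of the conditional hit probabilities up to time $t$, and let $H_t$ be the number of hits. The process $\exp((1-1/e)S_t-H_t)$ is a nonnegative supermartingale. Except with probability $e^{-\iota}$, we have $S_t\le2(H_t+\iota)$ for all $t$. Hence $\sum_xh_x\le C(H+\iota)$.

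Since $u_x\le h_x+\sqrt{Y_xh_x}$, the Cauchy–Schwarz inequality gives
$$\sum_xu_x\le C(H+\iota)+C\sqrt{Y(H+\iota)}.$$
Adding the dominant steps and the first $\iota$ marked steps of each hidden state proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Let $P$ be the number of open steps. Let $J$ be the number of edges ever created with an action other than $1$. At the arrival time of a step, let $n(\nu)$ be the number of earlier open steps in node $\nu$. We call $n(\nu)$ the *count* of $\nu$. Let $w(e)$ be the number of traversals of edge $e$ so far. Both quantities add under identification.

### D.1 Four counting facts

First,
$$J\le P/b. \tag{2}$$
When an edge with action $a\ge2$ is created, its tail contains $b$ open steps that played $a-1$, by (P2). From then on, any node containing one of these steps has an edge for $a$. Different creations therefore use disjoint sets of steps.

Second,
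$$w(\nu,1)\ge\min\{n(\nu),b\}. \tag{3}$$
This is clear if every open step in $\nu$ played action $1$. Otherwise one of them had a list longer than $b$, and (P2) applies to the first $b$ entries of that list.

Third,
$$n(\nu)<b\quad\Longrightarrow\quad\sum_{e\text{ into }\nu}w(e)\le n(\nu)+\mathbb 1\{\nu\text{ is current}\}. \tag{4}$$
Indeed, no part of such a node has ever been finished, so all its earlier visits were open.

Fourth, for each $s\ge1$ define
$$\Phi_s=\sum_\nu\min\{n(\nu),s\}.$$
Folding never increases $\Phi_s$, and counting a new open step increases it by at most one. The total decrease of $\Phi_s$ caused by folds is therefore at most $P$. Identifying two nodes with counts at least $s$ decreases it by $s$.

We now classify open steps by the count of their arrival node.

### D.2 New nodes and frequently visited nodes

**Count zero.** Mark the steps with count zero. Chains have size at most one. By (3), every node except a newly created one has an edge for action $1$. After a hit, all nodes have such an edge, so the next new node must be created by another action. Thus $H\le J+1$.

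**Count at least $b/2$.** Mark the open steps with count at least $b/2$. Each hit decreases $\Phi_{b/2}$ by at least $b/2$, so $H\le2P/b$. Along a chain of open steps, the length of the list strictly increases. Lemma 1 therefore gives $v_x\le Ab+2+20\iota\sqrt{Y_x}$.

### D.3 Intermediate counts

There remain $k=\log_2b-1$ levels, indexed by $s=1,2,4,\dots,b/4$. Level $s$ consists of the counts in $[s,2s)$. Put $\kappa=1/(12k)$.

Consider a step whose arrival node $\nu_0$ is at level $s$. At that time, the set
$$F_s=\{\nu:n(\nu)\ge s\}$$
is closed under action $1$. Indeed, by (3) and (4), the successor of a node in $F_s$ either has count at least $s$ or is the current node, which also lies in $F_s$.

Let $\nu_j$ be the node reached from $\nu_0$ by playing action $1$ exactly $j$ times. Let $d$ be the largest integer such that $\nu_0,\dots,\nu_{d-1}$ are distinct and all at level $s$. Call the step *long* if $sd\ge\kappa b$, and *short* otherwise. This classification is determined before the observation is read.

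**Long steps.** Mark the long steps at level $s$. Counts strictly increase along a chain, so chains have size at most $s$.

A hit folds $\nu_0$ with a different node $\nu'_0\in F_s$. It also identifies each $\nu_j$ with the corresponding successor $\nu'_j\in F_s$.

We claim that $\nu_j\ne\nu'_j$ before the fold, for every $j<d$. At a first index $j\ge1$ with equality, $\nu_j$ would have two distinct incoming edges, each traversed at least $s$ times by (3). Since $\nu_j$ is not current and has count below $2s$, this contradicts (4).

Thus $d$ distinct nodes of $F_s$ are each identified with another node of $F_s$. This requires at least $d/2$ identifications within $F_s$, so $\Phi_s$ decreases by at least $sd/2\ge\kappa b/2$. Consequently,
$$H\le\frac{2P}{\kappa b}=\frac{24kP}{b}. \tag{5}$$

**Short steps.** An *$s$-run* is a maximal interval of steps whose arrival counts are below $2s$ and in which every step except possibly the last plays action $1$.

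There are at most $2sJ+1$ such runs. By (3) and (4), playing action $1$ at a step with arrival count at least $2s$ leads to a node with count at least $2s$. A run that does not begin at time $1$ must therefore be entered through an edge with another action. By (4), this edge has been traversed at most $2s$ times, including the present traversal. Charge the run to the oldest created edge that has been identified into it. Each of the $J$ created edges receives at most $2s$ charges.

Consider the first short step of an $s$-run, with its nodes $\nu_0,\dots,\nu_d$. There are two cases.

*Case 1: $n(\nu_d)\ge2s$.* The run has at most $d<\kappa b/s$ steps from this point on.

*Case 2: $\nu_d\in\{\nu_0,\dots,\nu_{d-1}\}$.* The rest of the run stays in the images of these $d$ nodes. Each receives at most $s$ steps before its count reaches $2s$. So at most $sd<\kappa b$ steps remain.

Case 2 occurs in at most $J+1$ runs. To see this, consider the weakly connected components formed by the edges of action $1$. Every component contains a *seed*, meaning the image of the initial node or of the head of one of the $J$ created edges.

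At the first short step in Case 2, every node in the current component has count at most $2s$. Otherwise, follow action $1$ from a node with a larger count. This path enters $\{\nu_0,\dots,\nu_{d-1}\}$. Since $2s+1\le b$, facts (3) and (4) show that its first node in this set has count at least $2s$, a contradiction.

Before the next $s$-run begins, the component acquires a node with count above $2s$. If the run ends by playing another action, its last node has a list longer than $b$. If it ends by playing action $1$, the next arrival node has count at least $2s$, and its count exceeds $2s$ after that step. Counts never decrease and components never split. Different runs in Case 2 therefore have disjoint sets of seeds, which proves the claim.

Combining the two cases with (2), the number of short steps at level $s$ is at most
$$(2sJ+1)\frac{\kappa b}{s}+(J+1)\kappa b\le3\kappa(P+b).$$
Over all $k$ levels, there are at most $(P+b)/4$ short steps.

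### D.4 Combining the bounds

Apply Lemma 3 to the $k+2$ markings above. Since $k\le C\iota$, their total failure probability is at most $\delta/2$ for large $C_0$. Each marking satisfies
$$H+\iota\le Q:=24kP/b+2\iota .$$
Using $\sum_x\sqrt{Y_x}\le\sqrt{XY}$, we obtain
$$P\le\frac{P+b}{4}+C\iota\big(XAb+\iota\sqrt{XY}\big)+Ck\big(Q+\sqrt{YQ}\big).$$

Choose $b_0$ large enough that $24Ck^2/b\le1/4$. Then $CkQ\le P/4+C\iota^2$. The arithmetic–geometric mean inequality also gives
$$Ck\sqrt{YQ}\le\frac P4+\frac{Ck^3Y}{b}+C\iota^{3/2}\sqrt Y .$$
After moving the three terms $P/4$ to the left,
$$P\le C\Big(\iota XAb+\frac{\iota^3Y}{b}+\iota^2\sqrt{XY}\Big).$$
Our choice of $b$ bounds this by $C\iota^2(XA+\sqrt{XAY})$. ∎

## Appendix E. Proof of Theorem 6

FOLD contributes at most its duration to the regret. Assume that it succeeds. The remainder is the standard argument for optimistic cycles.

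By Hoeffding's inequality and a union bound, except with probability $\delta/2$ we have
$$|\hat r(e)-R(e)|\le\sqrt{\Lambda/m^+(e)}$$
for all edges at all times. By optimism, the regret of a full lap, measured with mean rewards, is then at most $2\sum_e\sqrt{\Lambda/m^+(e)}$. Here the counts are those at the start of the epoch.

At the $j$-th traversal of $e$ during laps, this count satisfies $m^+(e)\ge j/2$. Summing over $j$ and applying Cauchy–Schwarz over the edges bounds the regret of all full laps by $C\sqrt{XAN\Lambda}$.

Each completed epoch doubles some count or makes it positive. There are therefore at most $XA(2+\log_2N)$ epochs. Each needs at most $D$ steps of travel, and the final partial lap costs at most $X$.

Finally, Azuma's inequality bounds the difference between mean and realized rewards by $\sqrt{N\Lambda}$, except with probability $\delta/2$. ∎

## Appendix F. Proof of Theorem 7

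**Construction.** Put $h=\lceil\log_AY\rceil$, $m=\lfloor X/4\rfloor$ and $L=\lfloor D/4\rfloor$. Take the first $m$ nodes of the $A$-ary tree in breadth-first order. Its depth is at most $h$. Call its unused state–action pairs *doors*. Their number is
$$E=mA-(m-1)\ge cXA .$$

Add a corridor $z_0\to z_1\to\dots\to z_L\to\text{root}$, along which every action moves forward. Add also lock states $g_0,\dots,g_h$.

The *secret* consists of one door and a word $u\in[A]^h$. The secret door leads to $g_0$, and all other doors lead to $z_0$. For $i<h$, action $u_{i+1}$ leads from $g_i$ to $g_{i+1}$, and every other action leads to $z_{i+1}$.

At $g_h$, action $1$ stays in place and pays $1$. The other actions lead to $z_{h+1}$. All remaining rewards are zero, so $\rho^*=1$. The initial state is $z_{h+1}$.

For $0\le i\le h$, let $K_i=\lceil(Y/24)(2/3)^i\rceil$. Layer $i$ has $2K_i$ observations, split uniformly at random into two halves. State $z_i$ emits uniformly from one half and $g_i$ from the other. Every remaining state has one observation.

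The model has $m+L+h+2\le X$ states and diameter at most $2(h+L+2)\le D$. It has at most $m+L+Y/4+2(h+1)\le Y$ observations.

Call each passage through a door a *trip*. Even with resets, each trip requires a separate walk of at least $L-h\ge D/10$ corridor steps beforehand. Hence the first $N'=\min\{N,\lfloor nD/10\rfloor\}$ steps contain at most $n$ trips.

**Comparison with a null model.** In the null model, every door leads to $z_0$. A trip *matches to depth $i$* if it uses the secret door and then plays $u_1,\dots,u_i$.

A transcript of $N'$ steps is *clean* for a secret if both of the following hold:

- No trip matches to depth $h$.
- For each $i<h$, no observation of layer $i$ occurs both in a trip that matches to depth $i$ and in a trip that does not.

After averaging over the random splits, a clean transcript is at least as likely under its secret as under the null model. To check this, suppose that layer $i$ shows $\alpha$ distinct observations in matching trips and $\beta$ in other trips. Write $(K)_j=K(K-1)\cdots(K-j+1)$. The probabilities that the split is compatible with the transcript, under the secret and under the null model respectively, are
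$$\frac{(K_i)_\alpha(K_i)_\beta}{(2K_i)_{\alpha+\beta}}\ \ge\ \frac{(K_i)_{\alpha+\beta}}{(2K_i)_{\alpha+\beta}} .$$
All other likelihood factors agree, including those of the learner.

Draw the secret uniformly. It is independent of the null transcript, so any given trip matches to depth $i$ with probability at most $1/(EA^i)$. The expected number of ordered pairs of trips sharing an observation in layer $i$ is at most $n^2/K_i$. Therefore
$$\mathbb P_{\rm null}(\text{not clean})\le\frac{n}{EA^h}+\sum_{i<h}\frac{n^2}{K_iEA^i}\le\frac{97n^2}{EY}.$$
The same probability is also at most $n/E$, because a transcript that avoids the secret door is clean.

Choose $n=\lfloor\max\{E/2,\sqrt{EY/194}\}\rfloor$. Under a random secret and random splits, the transcript is then clean with probability at least $1/2$. A clean transcript earns no reward, and later steps have nonnegative regret. Some fixed secret and splits therefore give
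$$\mathbb E\,\mathrm{Reg}_N\ge N'/2\ge c\min\{N,\ DXA+D\sqrt{XAY}\}.$$

**The reward term.** Use the same tree with one observation per state. Give each leaf $A-1$ self-loops with Bernoulli rewards. Send every other unused action to the root, and let all edges other than these loops pay zero.

A learner in this model can be simulated in a bandit with $K\ge cXA$ arms without losing reward. The minimax regret of a $K$-armed Bernoulli bandit with $K\ge2$ is at least $c\min\{N,\sqrt{KN}\}$ (Auer et al., 2002). Taking the harder of the two constructions proves the theorem. ∎

## Appendix G. Extended Discussion

Suppose that each transition departs from $f$ with probability at most $\eta$. By coupling, Theorem 5 still holds with an additional failure probability of $\eta$ times its bound on the number of steps. Over long horizons, however, noise forces the learner to recognize observations.

**Proposition 9.** *For $N\ge2$, $Y\ge3$ and every algorithm, there is such a model with three hidden states, three actions and at most $Y$ observations on which $\mathbb E\,\mathrm{Reg}_N\ge c\min\{\eta N,Y\}$.*

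*Proof.* Take a hub with one observation, and let it be the initial state. Add states $x_1$ and $x_2$ that emit uniformly from the two halves of a random split of $2K$ observations, where $K=\lfloor(Y-1)/2\rfloor$.

At the hub, action $1$ pays $1$. It stays at the hub with probability $1-\eta$ and otherwise moves to a uniformly chosen $x_i$. Actions $2$ and $3$ pay zero and move to $x_1$ and $x_2$ respectively. At $x_i$, action $i$ pays $1$, the others pay zero, and all return to the hub. Thus $\rho^*=1$.

Reveal the hidden state after each visit to $\{x_1,x_2\}$, which can only help the learner. Consider any of the first $\lceil K/2\rceil$ such visits. A deliberate visit costs $1$. An accidental visit lands on an unseen observation of $x_i$ with probability at least $1/4$, for each $i$. Given that the observation is unseen, its identity has the same distribution for both states. An accidental visit therefore costs at least $1/4$ in expectation.

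The number of visits stochastically dominates a $\mathrm{Binomial}(\lfloor N/2\rfloor,\eta)$ variable. The expected number of visits, capped at $\lceil K/2\rceil$, is thus at least $c\min\{\eta N,Y\}$. ∎
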